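# On the normal approximation and the maximal deviation of kernel estimates for a pairwise interaction point process without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Morsli's kernel estimator of the pairwise interaction function, and a variant of it, for a Gibbs process observed in a cube of volume $V$ in $\mathbb R^d$. The potential has finite range. We assume stability and Ruelle's bound, both automatic for nonnegative potentials, but no mixing, uniqueness or stationarity. We consider lags where the interaction function is positive and Hölder continuous, and bandwidths $b$ bounded by a negative power of $V$. We prove joint asymptotic normality under undersmoothing, and a Berry–Esseen bound of order $(b^dV)^{-1/2}$ plus an explicit smoothing error. For a smooth kernel and negligible smoothing error, the maximal deviation on a likelihood ratio scale has a Gumbel limit as soon as $b^dV/\log(1/b)\to\infty$. This yields simultaneous confidence bands under a condition that is necessary even for uniform consistency. The proofs rest on the conditional law of the isolated pairs, which is a dilute polymer gas at every activity.

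**Keywords:** Berry–Esseen bound, confidence bands, Georgii–Nguyen–Zessin formula, nonparametric estimation, pairwise interaction point process.

## 1 Introduction

A pairwise interaction point process is specified by an activity $\beta$ and an interaction function $G$. Morsli [14] estimates $\beta G$ by smoothing the lags of the pairs of points that have no other neighbour. Theorem 3.4 of [14] states that this estimator is asymptotically normal at finitely many lags, for a stationary process with a nonnegative potential of finite range. It assumes that the process is a function of an i.i.d. field with rapidly decreasing dependence coefficients, and it ties the bandwidth to these coefficients. This is a mixing assumption, and it is not known to hold at arbitrary activity.

For finite-dimensional parameters, central limit theorems without mixing go back to Jensen and Künsch [12]; see also [8]. Coeurjolly and Morsli [9] obtain one for an estimator of $\beta$ based on isolated points. The closest nonparametric work is that of Ba, Coeurjolly and Cuevas-Pacheco [1], who prove asymptotic normality of a series estimator and obtain pointwise intervals for isotropic, locally stable models of finite range. Hirsch, Otto and Svane [10] give rates of normal approximation for general score sums, under a non-percolation condition and with a logarithmic loss. We know of no earlier Berry–Esseen bound or asymptotically exact simultaneous band for a nonparametric estimator of $G$.

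We strengthen the theorem of [14] in three ways. Throughout, the potential is stable with finite range, the process satisfies Ruelle's bound, $G$ is positive and Hölder near the lags considered, and $b$ is bounded by a negative power of $V$.

1. Asymptotic normality holds for every such Gibbs process, under the undersmoothing condition of [14] and with no assumption on dependence (Theorem 3.3). Attraction is allowed. Opposite lags $t$ and $-t$ must be excluded.
2. The error of the normal approximation is $O((b^dV)^{-1/2})$ plus a smoothing error, and the first term is of optimal order (Theorem 3.2).
3. For smooth kernels and negligible smoothing error, finitely many lags can be replaced by a continuum. On a likelihood ratio scale the maximal deviation has a Gumbel limit when $b^dV\gg\log(1/b)$ (Theorem 3.4). On the usual standardized scale, and when $\int K^3\ne0$, the same limit holds if and only if $b^dV\gg\log^3(1/b)$ (Corollary 1).

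The main idea is to delete one point from each isolated pair whose lag falls in the smoothing window, and to condition on what remains. The deleted points then form a hard-core gas of activity $O(b^d)$, however strong the dependence in the original process.

Several ingredients come from elsewhere. Conditioning to remove dependence is in the spirit of Besag's coding method [3]. We control the gas by the criterion of Kotecký and Preiss [13], and the passage from zero-free regions to Gaussian fluctuations is classical [11]. Our variant of the estimator adapts Ramlau-Hansen's construction [17]. Limit laws for maximal deviations originate with Bickel and Rosenblatt [4] and are usually derived by Gaussian approximation; see also [7]. We use instead a change of measure, as in work on scan statistics [6, 15, 19, 20].

Section 2 recalls the tools, Section 3 states the assumptions and results, and Section 4 contains the proofs.

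## 2 Basic tools

A point process $\mathbf X$ is a random locally finite subset of $\mathbb R^d$, defined on a complete probability space. We write $B(u,R)$ for the closed ball and $o$ for the origin. The process has Papangelou conditional intensity $\lambda$ if it satisfies the Georgii–Nguyen–Zessin (GNZ) formula. In iterated form, for measurable $F\ge0$, this reads

$$
\mathrm E\sum^{\neq}_{u_1,\dots,u_k\in\mathbf X}F(u_1,\dots,u_k,\mathbf X\setminus\{u_1,\dots,u_k\})
=\mathrm E\int F(u_1,\dots,u_k,\mathbf X)\,\lambda(u_1,\dots,u_k,\mathbf X)\,du_1\cdots du_k, \tag{2.1}
$$

where $\lambda(u_1,\dots,u_k,\mathbf x)=\prod_j\lambda(u_j,\mathbf x\cup\{u_1,\dots,u_{j-1}\})$. It is equivalent to the Dobrushin–Lanford–Ruelle (DLR) equations [16]. These say that, given the configuration $\mathbf x$ outside a bounded set, the configuration inside has density proportional to $\lambda(u_1,\dots,u_k,\mathbf x)$ with respect to the unit Poisson process. The correlation functions are $\rho_k(u_1,\dots,u_k)=\mathrm E\lambda(u_1,\dots,u_k,\mathbf X)$.

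Fix $R>0$ and join two points of a configuration when their distance is at most $R$. Components of size one and two are called *isolated points* and *isolated pairs*. Put $h(u,\mathbf x)=\mathbf 1\{\mathbf x\cap B(u,R)=\emptyset\}$.

We use the following case of the theorem of [13]. In a finite graph, call a nonempty connected set of vertices a *polymer*. Two polymers are *compatible* if they are disjoint and no edge joins them. Suppose that complex weights $w$ satisfy

$$
\sum_{P'\text{ incompatible with }P}|w(P')|\,e^{|P'|}\le|P|\qquad\text{for every polymer }P. \tag{2.2}
$$

Then the sum of $\prod_Pw(P)$ over all families of pairwise compatible polymers is nonzero.

## 3 Assumptions and the main results

Let $\beta>0$, and let $G=e^{-g}:\mathbb R^d\to[0,\infty)$ be even, measurable and equal to $1$ outside $B(o,R)$, where $R$ is known. Let $\mathbf X$ be any point process with conditional intensity

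$$
\lambda(u,\mathbf x)=\beta\prod_{v\in\mathbf x\setminus u}G(v-u). \tag{3.1}
$$

We estimate $\gamma=\beta G$ on $T=\{t:0<|t|<R\}$.

**Condition S.** There is $\zeta\ge1$ such that $\prod_{i<j\le k}G(u_i-u_j)\le\zeta^k$ and $\rho_k(u_1,\dots,u_k)\le\zeta^k$ for all $k$ and all distinct $u_1,\dots,u_k$.

These are stability and Ruelle's bound. They hold for every solution of (2.1) when $\lambda$ is bounded, in particular when $g\ge0$. They also hold for the tempered Gibbs measures of superstable, regular potentials of finite range [18, Section 5].

The process is observed in cubes $\Lambda_n$ increasing to $\mathbb R^d$. Given a kernel $K$ and bandwidths $b=b_n$, write

$$
\Lambda=\{u:B(u,2R)\subset\Lambda_n\},\qquad V=|\Lambda|,\qquad N=b^dV,\qquad L=\log V,\qquad K_t(s)=K\Big(\frac{s-t}b\Big).
$$

Let $\xi=\sum\delta_{v-u}$, where the sum is over the ordered isolated pairs $(u,v)$ of $\mathbf X$ with $u\in\Lambda$. For $|s|\le R$ put

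$$
D(s)=\sum_{u\in\mathbf X\cap\Lambda}h(u,\mathbf X\setminus u)\,h(u+s,\mathbf X\setminus u).
$$

With $\xi(f)=\int f\,d\xi$ and the convention $c/0=0$, the two estimators are

$$
\widehat G_n(t)=\frac{\xi(K_t)}{b^dD(t)},\qquad \widetilde G_n(t)=\frac1{b^d}\,\xi\Big(\frac{K_t}{D}\Big). \tag{3.2}
$$

The first is the estimator of [14]. The second divides before smoothing, which allows kernels of any order.

**Condition H($\alpha$).** The set $Q\subset T$ is compact, and $G$ is positive and Hölder of order $\alpha>0$ on a neighbourhood of $Q$. That is, its derivatives of order $\lceil\alpha\rceil-1$ exist there and are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$.

**Condition K($\alpha$).** The real kernel $K$ is bounded and measurable, and vanishes outside $B(o,1)$. It satisfies $\int K=1$ and $\int z^jK(z)\,dz=0$ for all multi-indices with $0<|j|<\alpha$. Moreover $N\to\infty$, and $b=O(V^{-\epsilon})$ for some $\epsilon>0$.

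The last requirement follows from the undersmoothing condition $b^{d+2\alpha}V\to0$. Put

$$
a=\min(\alpha,1),\qquad\kappa=\int K^2,\qquad\kappa_3=\int K^3,\qquad\gamma_b(t)=\int K(z)\gamma(t+bz)\,dz .
$$

By Taylor's formula, $\gamma_b-\gamma=O(b^\alpha)$ near $Q$. We treat three choices of an estimator $G_n^*$, a target $\gamma_n^*$ and a smoothing error $\delta_n$.

| Case | $G_n^*$ | $\gamma_n^*$ | $\delta_n$ |
|---|---|---|---|
| I | $\widehat G_n$ | $\gamma$ | $\sqrt N\,b^a$ |
| II | $\widetilde G_n$ | $\gamma_b$ | $b^aL^2$ |
| III | $\widetilde G_n$ | $\gamma$ | $b^aL^2+\sqrt N\,b^\alpha$ |

### 3.1 The conditional Laplace transform of the kernel sums

The random part of both estimators is governed by the signed measure

$$
M(ds)=\xi(ds)-\gamma(s)D(s)\,ds\qquad\text{on }B(o,R),
$$

which is an innovation in the sense of [2].

Let $A\subset T$ be a Borel set with $A\cap(-A)=\emptyset$, and put $\varepsilon_A=\int_A\gamma$. An *$A$-pair* is an ordered isolated pair $(u,v)$ with $u\in\Lambda$ and $v-u\in A$. We call $v$ its *head*. Let $\mathbf Y$ be $\mathbf X$ with the heads of all $A$-pairs deleted, and let $D_{\mathbf Y}$ be the function $D$ computed from $\mathbf Y$. We write $\mathrm E_{\mathbf Y}$ and $\mathbb P_{\mathbf Y}$ for conditioning on $\mathbf Y$.

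**Theorem 3.1.** *Let $\mathbf X$ have conditional intensity (3.1). There are $\varepsilon_0,C>0$, depending only on $d$ and $R$, with the following property. If $V\ge1$ and $\varepsilon_A\le\varepsilon_0$, then almost surely, for all measurable $f:A\to\mathbb C$ with $\|f\|_\infty\le1$,*

$$
\mathrm E_{\mathbf Y}e^{M(f)}=\exp\Big\{\int_A(e^f-1-f)\,\gamma D_{\mathbf Y}\,ds+\mathcal R(f)\Big\},\qquad|\mathcal R(f)|\le CV\varepsilon_A^2\|f\|_\infty^2 .
$$

### 3.2 Asymptotic normality and its rate

Define

$$
\nu(t)=b^dD(t)\gamma_n^*(t),\qquad W_n(t)=\sqrt{\frac{\nu(t)}\kappa}\,\Big(\frac{G_n^*(t)}{\gamma_n^*(t)}-1\Big).
$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *Assume Conditions S, H($\alpha$) and K($\alpha$). Let $t_1,\dots,t_k\in Q$ satisfy $t_i\neq\pm t_j$ for $i\ne j$. In each of the Cases I–III, for large $n$,*

$$
\sup_{e\in\mathbb R^k,\,|e|=1}\ \sup_{w\in\mathbb R}\Big|\mathbb P\Big(\sum_ie_iW_n(t_i)\le w\Big)-\Phi(w)\Big|\le C\big(N^{-1/2}+\delta_n\big).
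$$

*If $\kappa_3\ne0$ and $\delta_n=o(N^{-1/2})$, the left side is at least $cN^{-1/2}$ for large $n$. Here $c,C>0$ do not depend on $n$.*

Opposite lags are excluded because, for an even kernel, $\xi(K_t)$ and $\xi(K_{-t})$ count the same pairs apart from boundary effects. Nothing is lost, since $G$ is even.

For stationary $\mathbf X$, let $\mathcal J$ be the invariant $\sigma$-algebra, and put

$$
\bar F(t)=\mathrm E[h(o,\mathbf X)h(t,\mathbf X)],\qquad\bar F_{\mathcal J}(t)=\mathrm E[h(o,\mathbf X)h(t,\mathbf X)\mid\mathcal J].
$$

**Theorem 3.3.** *Assume Conditions S, H($\alpha$) and K($\alpha$), and let $b^{d+2\alpha}V\to0$. Take $t_1,\dots,t_k$ as in Theorem 3.2. Consider Case I with $\alpha\le2$, or Case III with any $\alpha$. Then $(W_n(t_i))_{i\le k}$ converges in law to a standard Gaussian vector $(\mathcal N_i)_{i\le k}$.*

*If $\mathbf X$ is stationary, then also*

$$
\sqrt N\,\big(G_n^*(t_i)-\beta G(t_i)\big)_{i\le k}\xrightarrow{d}\Big(\sqrt{\kappa G(t_i)/\bar F_{\mathcal J}(t_i)}\ \mathcal N_i\Big)_{i\le k},
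$$

*with $(\mathcal N_i)$ independent of $\mathbf X$. In that case $\bar F$ is positive and has a locally Lipschitz gradient on $T$.*

At non-opposite lags where $g$ is finite, this contains Theorem 3.4 of [14] with its dependence assumption, Condition $\mathscr W$, removed. Indeed, the kernel in [14] is nonnegative, so its order $m$ is at most $2$. The bias bound used there requires $G\bar F\in C^m$, which implies H($m$) by the regularity of $\bar F$. (The proof of this regularity uses no smoothness of $G$.) Finally, $\bar F_{\mathcal J}=\bar F$ for an ergodic process.

### 3.3 The maximal deviation

Let $K\in C^{d+2}(\mathbb R^d)$, and define

$$
\psi(\theta)=\int(e^{\theta K}-1-\theta K)\,dz,\qquad I(y)=\sup_{\theta\in\mathbb R}\{\theta y-\psi(\theta)\},\qquad\varrho(y)=\operatorname{sign}(y)\sqrt{2I(y)} .
$$

The function $\varrho$ is nondecreasing, with values in $[-\infty,\infty]$. It is analytic near $0$, where

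$$
\varrho(y)=\frac y{\sqrt\kappa}-\frac{\kappa_3\,y^2}{6\kappa^{5/2}}+O(y^3). \tag{3.3}
$$

The deviation on the likelihood ratio scale is

$$
Z_n(t)=\sqrt{\nu(t)}\ \varrho\Big(\frac{G_n^*(t)}{\gamma_n^*(t)}-1\Big).
$$

**Condition Q.** The sets $Q_n\subset Q$ are compact with positive volume. The interiors of $Q_n$ and $-Q_n$ are disjoint, and the $b$-neighbourhood of $\partial Q_n$ has volume $o(|Q_n|)$.

A fixed half-annulus is an example. Condition Q implies $m_n:=|Q_n|/b^d\to\infty$. Let $\Sigma=\kappa^{-1}\int\nabla K\,\nabla K^{\top}$, which is positive definite. For large $n$, let $x_n\sim\sqrt{2\log m_n}$ be the largest root of

$$
m_n(2\pi)^{-(d+1)/2}\sqrt{\det\Sigma}\ x^{d-1}e^{-x^2/2}=1. \tag{3.4}
$$

**Theorem 3.4.** *Assume Conditions S, H($\alpha$), K($\alpha$) and Q, with $K\in C^{d+2}(\mathbb R^d)$. In any of the Cases I–III, suppose that $\log m_n=o(N)$ and $\delta_n^2\log m_n\to0$. Then for all real $w_+,w_-$,*

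$$
\mathbb P\Big(\sup_{Q_n}Z_n\le x_n+\frac{w_+}{x_n},\ \ \sup_{Q_n}(-Z_n)\le x_n+\frac{w_-}{x_n}\Big)\longrightarrow\exp(-e^{-w_+}-e^{-w_-}). \tag{3.5}
$$

In Case II the condition on $\delta_n$ holds automatically.

**Corollary 1.** *(i) Under the assumptions of Theorem 3.4, the intervals*

$$
\Big\{c>0:\ 2b^dD(t)\,c\,I\big(G_n^*(t)/c-1\big)\le(x_n+w/x_n)^2\Big\}
$$

*contain $\gamma_n^*(t)$ for all $t\in Q_n$ simultaneously with probability tending to $\exp(-2e^{-w})$.*

*(ii) Under the same assumptions, let $\kappa_3\neq0$. Then (3.5) holds with $W_n$ in place of $Z_n$ if and only if $\log^3m_n=o(N)$. If $N=o(\log^3m_n)$, then $\mathbb P(\sup_{Q_n}|W_n|\le x_n+w/x_n)\to0$ for every $w$.*

*(iii) Assume Conditions S, H($\alpha$) and K($\alpha$), with $K\in C^{d+2}(\mathbb R^d)$ and $Q$ of nonempty interior. If $\sup_Q|G_n^*-\gamma|\to0$ in probability, then $N/\log(1/b)\to\infty$.*

For fixed $Q_n=Q$ we have $\log m_n\sim d\log(1/b)$. By (iii), the lower bound on the bandwidth in Theorem 3.4 is then needed even for uniform consistency.

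## 4 Proofs

Constants $c,C>0$ may change from line to line and do not depend on $n$. Distinct components are more than $R$ apart. Hence the numbers of isolated points and of isolated pairs meeting $\Lambda$ are at most $CV$, and $D,D_{\mathbf Y}\le CV$.

### 4.1 Proof of Theorem 3.1

*Step 1: the conditional law.* Call a configuration $\mathbf y$ *reduced* if it has no $A$-pair, and let $\mathcal I$ be the set of its isolated points in $\Lambda$. A *decoration* of $\mathbf y$ consists of a set $J\subset\mathcal I$ and lags $s_u\in A$, $u\in J$, such that each new point $u+s_u$ is at distance greater than $R$ from $\mathbf y\setminus u$ and from the other new points. Put

$$
\mathcal Z_{\mathbf y}(F)=\sum_{J\subset\mathcal I}\int_{A^J}\mathbf 1\{\text{decoration}\}\,F\big(\mathbf y\cup\{u+s_u:u\in J\}\big)\prod_{u\in J}\gamma(s_u)\,ds_u .
$$

Since $A\cap(-A)=\emptyset$, an isolated pair has at most one head. Deleting the heads therefore turns the $A$-pairs into isolated points and leaves all other components unchanged.

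Consequently, distinct points $v_1,\dots,v_j\notin\mathbf y$ are exactly the heads of $\mathbf y\cup\{v_1,\dots,v_j\}$ if and only if $\mathbf y$ is reduced and they are the new points of a decoration. That decoration is unique, and $\lambda(v_1,\dots,v_j,\mathbf y)=\prod_u\gamma(s_u)$. Apply (2.1) to the $j$-tuple of all heads, divide by $j!$ and sum over $j$. This gives

$$
\mathrm EF(\mathbf X)=\mathrm E\big[\mathbf 1\{\mathbf X\text{ is reduced}\}\,\mathcal Z_{\mathbf X}(F)\big].
$$

For any $\varphi\ge0$, the right side takes the same value for the two functions $F(\mathbf X)\varphi(\mathbf Y)$ and $\varphi(\mathbf Y)\mathcal Z_{\mathbf Y}(F)/\mathcal Z_{\mathbf Y}(1)$. Hence

$$
\mathrm E_{\mathbf Y}F(\mathbf X)=\mathcal Z_{\mathbf Y}(F)/\mathcal Z_{\mathbf Y}(1). \tag{4.1}
$$

Next apply (2.1) to a single head. Attaching a head to an isolated point does not change $\mathbf Y$, so for $f\ge0$ supported in $A$,

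$$
\mathrm E[\varphi(\mathbf Y)\xi(f)]=\mathrm E\Big[\varphi(\mathbf Y)\int f\gamma D\,ds\Big].
$$

Thus the measure $\mathrm E_{\mathbf Y}M$ vanishes on $A$ almost surely.

*Step 2: the polymer representation.* Fix $\mathbf Y$, and join two points of $\mathcal I$ when their distance is at most $6R$. Each vertex has at most $\Delta=13^d$ neighbours, itself included. For a decorated configuration and $|s|\le R$,

$$
D(s)=\sum_{u\in\mathcal I\setminus J}h(u+s,\mathbf Y\setminus u)\prod_{u'\in J}\mathbf 1\{|u+s-u'-s_{u'}|>R\}.
$$

The contribution of $u\in\mathcal I$ to $D_{\mathbf Y}(s)-D(s)$ lies in $\{0,1\}$. It depends only on the points of $J$ within $3R$ of $u$ and their lags, and it vanishes if there are none. Those points belong to a single component of $J$. So $D_{\mathbf Y}-D$ is additive over the components of $J$, and a component $P$ contributes at most $\Delta|P|$. In particular

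$$
0\le D_{\mathbf Y}-D\le\Delta\,\xi(A). \tag{4.2}
$$

The constraint defining a decoration also factorizes over the components of $J$.

Let $\|f\|_\infty\le1$, and let $\mu$ be a complex measure on $B(o,R)$ of total variation $\|\mu\|\le1$. It follows that

$$
\mathcal Z(f,\mu):=\mathcal Z_{\mathbf Y}\Big(\exp\Big\{\xi(f)+\int(D-D_{\mathbf Y})\,d\mu\Big\}\Big)
$$

is a polymer partition function whose weights satisfy

$$
|w(P)|\le(e^{1+\Delta}\varepsilon_A)^{|P|},\qquad\sum_{u\in\mathcal I}w(\{u\})=\int_Ae^f\gamma D_{\mathbf Y}\,ds+O(V\varepsilon_A\|\mu\|).
$$

*Step 3: zeros.* Replace $w(P)$ by $z^{|P|}w(P)$. The partition function becomes a polynomial $p(z)$ of degree at most $|\mathcal I|\le CV$, with $p(0)=1$ and $p'(0)=\sum_uw(\{u\})$.

At most $\Delta^{2j}$ polymers of size $j$ contain a given vertex. So the left side of (2.2) is at most

$$
\Delta|P|\sum_{j\ge1}(\Delta^2e^{2+\Delta}\varepsilon_A|z|)^j,
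$$

and $p$ has no zero in $|z|\le c/\varepsilon_A$. Thus $p(z)=\prod_j(1+c_jz)$ with $|c_j|\le C\varepsilon_A\le1/2$, provided that $\varepsilon_0\le1$ is small enough. Since $\sum_jc_j=p'(0)$,

$$
\log\mathcal Z(f,\mu)=\int_Ae^f\gamma D_{\mathbf Y}\,ds+O\big(V\varepsilon_A(\varepsilon_A+\|\mu\|)\big). \tag{4.3}
$$

The logarithm here is $\int_0^1p'(z)/p(z)\,dz$. It is holomorphic along complex lines in $(f,\mu)$.

Take $\mu=-f\gamma\,ds$, so that $\|\mu\|\le\varepsilon_A$. Then (4.1) and (4.3) give the stated formula with $|\mathcal R(f)|\le CV\varepsilon_A^2$. For $\|f\|_\infty=1$, the function $z\mapsto\mathcal R(zf)$ is holomorphic in the unit disc. It has a double zero at $0$, because $\mathrm E_{\mathbf Y}M(f)=0$. The Schwarz lemma supplies the factor $\|f\|_\infty^2$. $\square$

### 4.2 Proof of Theorem 3.2

From now on $n$ is large. We first control the denominator.

**Lemma 1.** *Assume Condition S.*

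*(a) We have $\mathbb P(\inf_{|s|\le R}D(s)<cV)\le Ce^{-cV}$.*

*(b) For $|s|\le R$ and $0<\epsilon\le1$, let $\Omega(s,\epsilon)$ be the supremum of $|D(s')-D(s)|$ over $s'\in B(s,\epsilon)\cap B(o,R)$. Then $\mathrm Ee^{c\,\Omega(s,\epsilon)}\le e^{CV\epsilon}$.*

*Proof.* (a) Place $q\ge cV$ disjoint cubes of side $8R$ in $\Lambda$, and let $B_j$ be the concentric cubes of side $6R$. Ruelle's bound gives $\mathrm E2^{|\mathbf X\cap\Lambda|}\le e^{\zeta V}$. Hence, for a large constant $n_0$ and with probability at least $1-e^{-V}$, at least half of the $q$ frames surrounding the $B_j$ contain at most $n_0$ points.

Condition on $\mathbf X$ outside $\bigcup_jB_j$. By the DLR equations the configurations in the $B_j$ are independent. If the $j$th frame has at most $n_0$ points, then stability and $G\le\zeta^2$ bound the partition function of $B_j$ by $\exp\{\beta\zeta^{1+2n_0}(6R)^d\}$.

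The event that $\mathbf X\cap B_j$ is a single point, lying in the concentric cube of side $R$, has weight $\beta R^d$. Its conditional probability is therefore at least $c$. Such a point is counted in $D(s)$ for all $|s|\le R$. Hoeffding's inequality proves (a).

(b) Let $\mathcal S=\{y:\big||y-s|-R\big|\le\epsilon\}$, so that $|\mathcal S|\le C\epsilon$. The variable $\Omega(s,\epsilon)$ is at most the number of isolated points $u\in\Lambda$ for which some $v\in\mathbf X\setminus u$ has $v-u\in\mathcal S$. Choose one such $v$ for each $u$. Each point lies in a bounded number of the chosen pairs, because isolated points are $R$-separated.

A greedy selection gives $\Omega(s,\epsilon)\le Cn_*$, where $n_*$ is the largest number of disjoint pairs $(u,v)$ of points of $\mathbf X$ with $u\in\Lambda$ and $v-u\in\mathcal S$. Ruelle's bound gives $\mathrm E\binom{n_*}j\le(\zeta^2V|\mathcal S|)^j/j!$. Summing over $j$ yields $\mathrm E2^{n_*}\le e^{CV\epsilon}$. $\square$

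An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(V^{-p})$ for every $p$, uniformly in the lags involved. Polynomially many such events hold simultaneously w.o.p. Put

$$
\eta=b^a+L^4/V,\qquad\delta'=\delta_n+b^aL^6/\sqrt N .
$$

Then $\eta L^p\to0$ for every $p$, and $\delta'=\delta_n+o(N^{-1/2})$. Since $1/V=b^d/N$, we have $\sqrt N\eta\le\delta'$ in Case I and $\eta L^2\le\delta'$ in Cases II and III. In all cases $\eta L^2\le2\sqrt N\delta'$.

**The local setting.** Fix $k$ and $r\in\{2,6\}$. Let $t_1,\dots,t_k$, possibly depending on $n$, lie within distance $b$ of $Q$, and suppose that the $2k$ balls $B(\pm t_i,rb)$ are disjoint. Take

$$
A=\bigcup_iB(t_i,rb),\qquad\nu_i=b^d\gamma(t_i)D_{\mathbf Y}(t_i).
$$

Then $\varepsilon_A\le Cb^d$, and Theorem 3.1 gives $\mathrm E_{\mathbf Y}e^{M(f)}\le\exp(CN\|f\|_\infty^2)$ for real $f$ with $\|f\|_\infty\le1$. By Markov's inequality, for any given bounded real $f$ on $A$, possibly depending on $\mathbf Y$,

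$$
|M|(A)\le CN+L^2,\qquad|M(f)|\le\sqrt NL^2\|f\|_\infty\qquad\text{w.o.p.} \tag{4.4}
$$

The first bound holds for $\xi(A)$ too. Lemma 1(b) gives $\Omega(t_i,rb)\le CVb+L^2$ w.o.p. Combining these facts with (4.2) and Lemma 1(a), we obtain w.o.p., for all $s\in B(t_i,rb)$,

$$
cN\le\nu_i\le CN,\qquad\frac{D(s)}{D_{\mathbf Y}(t_i)},\ \ \frac{D_{\mathbf Y}(s)}{D_{\mathbf Y}(t_i)},\ \ \frac{\nu(s)}{\nu_i}\ =\ 1+O(\eta). \tag{4.5}
$$

Let $\mathcal E$ be the event that the bounds in (4.5) involving only $\mathbf Y$ hold. Let $f(s)=\sum_i\phi_i((s-t_i)/b)$, where the complex functions $\phi_i$ are supported in $B(o,r)$ and $\|\phi\|:=\max_i\|\phi_i\|_\infty\le1$. On $\mathcal E$, Theorem 3.1 becomes

$$
\log\mathrm E_{\mathbf Y}e^{M(f)}=\sum_i\nu_i\int(e^{\phi_i}-1-\phi_i)\,dz+O(\eta N\|\phi\|^2). \tag{4.6}
$$

**Lemma 2.** *For each $t\in Q$, w.o.p.,*

$$
b^dD(t)\{G_n^*(t)-\gamma_n^*(t)\}=M(K_t)+O(\sqrt N\delta'),\qquad\eta|M(K_t)|=O(\sqrt N\delta').
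$$

*If $K$ is Lipschitz, this holds w.o.p. for all $t\in Q$ simultaneously.*

*Proof.* Use the local setting with $k=1$, $t_1=t$ and $r=2$. The second claim follows from the first bound of (4.4) in Case I, and from the second bound in the other cases.

In Case I,

$$
b^dD(t)\{\widehat G_n(t)-\gamma(t)\}=M(K_t)+\int K_t(s)\{\gamma(s)D(s)-\gamma(t)D(t)\}\,ds, \tag{4.7}
$$

and the integral is $O(N\eta)$ by (4.5).

In Case II the left side of the first claim equals $D(t)M(K_t/D)$ w.o.p. Put $\bar D=\mathrm E_{\mathbf Y}D$. By (4.3) with $f=0$ and $\mu$ a point mass of complex size $z$,

$$
\log\mathrm E_{\mathbf Y}e^{z(D(s)-D_{\mathbf Y}(s))}=O(N)\qquad\text{for }|z|\le1 .
$$

Cauchy's estimates give $\mathrm E_{\mathbf Y}\exp\{\pm(D(s)-\bar D(s))/\sqrt N\}\le C$. Apply this on a net of mesh $1/V$ in $A$. By Lemma 1(b) and Jensen's inequality, both $\Omega(s,1/V)$ and $\mathrm E_{\mathbf Y}\Omega(s,1/V)$ are at most $L^2$ w.o.p. Therefore

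$$
\sup_A|D-\bar D|\le3\sqrt NL^2\le CV\eta\qquad\text{w.o.p.}
$$

Replacing $D(t)/D$ by $\bar D(t)/\bar D$ thus changes $D(t)M(K_t/D)$ by at most

$$
C(N+L^2)\sqrt NL^2/V\le C\sqrt N\eta L^2 .
$$

The function $K_t\,(\bar D(t)/\bar D-1)$ depends only on $\mathbf Y$ and is $O(\eta)$ w.o.p. By (4.4), its $M$-integral is also $O(\sqrt N\eta L^2)$. This proves Case II. Case III adds the term $b^dD(t)(\gamma_b-\gamma)(t)=O(Nb^\alpha)$.

For uniformity, take a net of mesh $V^{-3}$ in $Q$, and let $t'$ be a net point nearest to $t$. Then $\|K_t-K_{t'}\|_\infty\le CV^{-2}$, and $M$ has total variation at most $CV$. By Lemma 1, w.o.p. for all $t$,

$$
M(K_t)=M(K_{t'})+O(V^{-1}),\qquad M(K_t/D)=M(K_{t'}/D)+O(V^{-2}),\qquad D(t)=D(t')(1+O(\eta)).
$$

These relations extend the second claim, and the first in Cases II and III, from the net to $Q$. In Case I, (4.5) at the net points already bounds the integral in (4.7) for every $t$. $\square$

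We now prove the theorem. Use the local setting with $r=2$, and put

$$
S_i=M(K_{t_i})/\sqrt{\kappa\nu_i},\qquad S=\sum_ie_iS_i .
$$

By Lemma 2 and (4.5), $W_n(t_i)=S_i+O(\delta')$ w.o.p. On $\mathcal E$, for real $|z|\le c\sqrt N$, formula (4.6) gives

$$
\log\mathrm E_{\mathbf Y}e^{\mathrm izS}=-\frac{z^2}2-\frac{\mathrm i\kappa_3z^3}{6\kappa^{3/2}}\sum_i\frac{e_i^3}{\sqrt{\nu_i}}+O\Big(\frac{z^4}N+\eta z^2\Big). \tag{4.8}
$$

If $c$ is small enough, it follows that on this range

$$
|\mathrm E_{\mathbf Y}e^{\mathrm izS}-e^{-z^2/2}|\le C(|z|^3N^{-1/2}+\eta z^2)e^{-z^2/4}.
$$

By Esseen's smoothing inequality, the conditional law of $S$ is within $C(N^{-1/2}+\eta)$ of $\Phi$ in Kolmogorov distance, uniformly in $e$. Averaging over $\mathbf Y$ and using $\eta\le\delta'$ proves the upper bound.

For the lower bound take $e=(1,0,\dots,0)$. Let $f(w)=\int\varphi(z)\sin(zw)\,dz$, where $\varphi\ge0$ is smooth, nonzero and compactly supported in $(0,1)$. Then $f$ is an odd Schwartz function, so $\int f\,d\Phi=0$. Under the extra assumptions, $\eta\le\delta'=o(N^{-1/2})$. Taking the imaginary part of the characteristic function in (4.8), we get $|\mathrm Ef(S_1)|\ge cN^{-1/2}$, and hence $|\mathrm Ef(W_n(t_1))|\ge cN^{-1/2}$. By integration by parts, the latter expectation is at most $\|f'\|_1$ times the Kolmogorov distance. $\square$

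### 4.3 Proof of Theorem 3.3

Let $F_n(s)=\int_\Lambda h(u,\mathbf X)h(u+s,\mathbf X)\,du$. This is a continuous function with values in $[0,V]$. We first show that

$$
\mathrm E\big(D(s)-\beta F_n(s)\big)^2\le CV\qquad\text{for }|s|\le R. \tag{4.9}
$$

Split $\Lambda$ into $O(V)$ pieces of diameter at most $1$. The contribution of a piece to $D(s)-\beta F_n(s)$ is bounded, and it depends only on $\mathbf X$ within $2R$ of the piece. By (2.1), it has mean zero given $\mathbf X$ outside the piece. Contributions of pieces more than $2R$ apart are thus uncorrelated, which proves (4.9).

Next we bound the second derivatives of $F_n$ in mean. Let $\sigma_v$ be the surface measure of $\partial B(v,R)$, and $\sigma_{\partial\Lambda}$ that of $\partial\Lambda$. The function $h=h(\cdot,\mathbf X)$ is a product of indicators of complements of balls. Hence the distributional gradients satisfy

$$
|\nabla h|\le\sum_{v\in\mathbf X}\sigma_v,\qquad|\nabla(\mathbf 1_\Lambda h)|\le\sigma_{\partial\Lambda}+\mathbf 1_{\overline\Lambda}\sum_{v\in\mathbf X}\sigma_v .
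$$

Put one derivative on each factor of the convolution $F_n$. Each $\partial_i\partial_jF_n$ is then a measure dominated by the image of $|\nabla(\mathbf 1_\Lambda h)|\otimes|\nabla h|$ under $(u,u')\mapsto u'-u$. The expectation of this image is bounded by three terms.

- The term from $\partial\Lambda$ and one sphere has density at most $C\sigma_{\partial\Lambda}(\mathbb R^d)\le CV$, since $\rho_1\le\zeta$.
- The term from two different spheres has density at most $CV$, since $\rho_2\le\zeta^2$.
- The term from a sphere paired with itself is at most $\zeta V\,\sigma_o*\sigma_o$. On $T$ the measure $\sigma_o*\sigma_o$ vanishes if $d=1$. If $d\ge2$, its density is proportional to $|s|^{-1}(4R^2-|s|^2)^{(d-3)/2}$.

Thus $\mathrm E|\partial_i\partial_jF_n|$ has density at most $CV$ on each compact subset of $T$. Suppose that $\int zK(z)\,dz=0$. Mollify $F_n$, apply Taylor's formula with integral remainder, and remove the mollification. For $t\in Q$ we obtain

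$$
\mathrm E\Big|\int K(z)\{F_n(t+bz)-F_n(t)\}\,dz\Big|\le CVb^2. \tag{4.10}
$$

We claim that $W_n(t_i)-S_i\to0$ in probability. In Case III, and in Case I with $\alpha\le1$, this holds because $\delta'\to0$. In Case I with $1<\alpha\le2$, the integral in (4.7) is $b^d$ times

$$
D(t)(\gamma_b-\gamma)(t)+\int K(z)\{\gamma(t+bz)-\gamma(t)\}\{D(t+bz)-D(t)\}\,dz+\gamma(t)\int K(z)\{D(t+bz)-D(t)\}\,dz .
$$

In $L^1(\mathbb P)$, the first term is $O(Vb^\alpha)$. The second is $O(Vb^2)$, since Lemma 1(b) gives $\mathrm E\Omega(t,b)\le CVb$. The third is $O(\sqrt V+Vb^2)$ by (4.9) and (4.10). The integral in (4.7) is therefore $O(Nb^\alpha+b^{d/2}\sqrt N)=o(\sqrt N)$ in $L^1(\mathbb P)$. Together with (4.5), this proves the claim.

By (4.8), the conditional law of $(S_i)$ given $\mathbf Y$ tends to the standard Gaussian law, uniformly on $\mathcal E$. This proves the first assertion.

Now let $\mathbf X$ be stationary. The mean ergodic theorem, (4.9) and (4.5) show that $D(t_i)/V$ and $D_{\mathbf Y}(t_i)/V$ tend to $\beta\bar F_{\mathcal J}(t_i)$ in probability. The limit is positive by Lemma 1(a). Since $D_{\mathbf Y}$ is a function of $\mathbf Y$, the vector $(S_i)$ is asymptotically independent of these ratios. The second assertion follows from

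$$
\sqrt N\,(G_n^*(t_i)-\gamma(t_i))=W_n(t_i)\sqrt{\kappa\gamma(t_i)V/D(t_i)} .
$$

Finally, $\bar F=\mathrm EF_n/V$ has locally bounded second distributional derivatives on $T$, so its gradient is locally Lipschitz. It is positive by Lemma 1(a), because $\beta V\bar F=\mathrm ED$. $\square$

### 4.4 Proof of Theorem 3.4

Write $x=x_n$. Since $m_n\le CV$, the assumptions give

$$
x\to\infty,\qquad x^2=o(N),\qquad\eta x^2\to0,\qquad x\delta'\to0 .
$$

Let $\mathcal C=[-\frac12,\frac12)^d$. Tile $\mathbb R^d$ by the cells $t+(b/x)\mathcal C$, $t\in(b/x)\mathbb Z^d$, and keep those that meet $Q_n$. For a centre $t$ and a sign $\sigma$, define the *score* of $(t,\sigma)$ as the supremum of $x(\sigma Z_n-x)-w_\sigma$ over the part of the cell in $Q_n$.

Call $(t,\sigma)$ a *peak* if its score is positive and is the largest among all $(t',\sigma')$ with $|t'-t|\le4b$, ties being broken by a fixed order. The event in (3.5) is exactly the event that there is no peak. Distinct peaks have centres more than $4b$ apart.

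Call $t$ *inner* if $B(t,7b)\subset Q_n$. By (3.4),

$$
p_n:=\frac1{m_nx^d}=(2\pi)^{-(d+1)/2}\sqrt{\det\Sigma}\ x^{-1}e^{-x^2/2}.
$$

**Lemma 3.** *Fix $k$, and let $\Pi$ be the event that $(t_1,\sigma_1),\dots,(t_k,\sigma_k)$ are all peaks. The following hold uniformly in the centres and signs.*

*(a) If the balls $B(\pm t_i,2b)$ are disjoint, then $\mathbb P(\Pi)\le Cp_n^k$.*

*(b) If the $t_i$ are inner and more than $12b$ apart, then $\mathbb P(\Pi)=(1+o(1))\,p_n^k\prod_ie^{-w_{\sigma_i}}$.*

*Proof.* Use the local setting, with $r=2$ in (a) and $r=6$ in (b). In (b) the required disjointness follows from Condition Q.

Let $\mathcal E'\subset\mathcal E$ be the event that (4.5) and the uniform version of Lemma 2 hold. Since $p_n\ge V^{-2}$, its complement has probability $o(p_n^k)$. We may therefore replace $\Pi$ by any event that agrees with it on $\mathcal E'$. We condition on $\mathbf Y$, and all estimates below are uniform on $\mathcal E$.

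*Step 1: change of measure.* Let $\theta_i$ be the solution with sign $\sigma_i$ of

$$
\nu_i\{\theta_i\psi'(\theta_i)-\psi(\theta_i)\}=x^2/2 .
$$

Then $\theta_i\sim\sigma_ix/\sqrt{\kappa\nu_i}$, so $\theta_i\to0$. Also $\sqrt{\nu_i}\,\varrho(\psi'(\theta_i))=\sigma_ix$. For $|y|\le r-1$ put

$$
U_i(y)=\theta_i\{M(K_{t_i+by})-\nu_i\psi'(\theta_i)\},\qquad u_i=U_i(o).
$$

Let $\mathbb P_\theta$ be the probability measure with density proportional to $\exp\sum_i\theta_iM(K_{t_i})$ with respect to $\mathbb P_{\mathbf Y}$. By (4.6) and $\eta x^2\to0$,

$$
d\mathbb P_{\mathbf Y}=(1+o(1))\,e^{-kx^2/2}\,e^{-\sum_iu_i}\,d\mathbb P_\theta . \tag{4.11}
$$

On $\mathcal E'$, for $t=t_i+by\in Q$ with $|y|\le r-1$, Lemma 2 and (4.5) give

$$
Z_n(t)=(1+O(\eta))\sqrt{\nu_i}\ \varrho\Big(\psi'(\theta_i)+\frac{U_i(y)+O(x\delta')}{\nu_i\theta_i}\Big). \tag{4.12}
$$

Consider the function

$$
w\mapsto x\Big\{\sigma_i\sqrt{\nu_i}\,\varrho\Big(\psi'(\theta_i)+\frac w{\nu_i\theta_i}\Big)-x\Big\}.
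$$

It is nondecreasing and vanishes at $0$. Since $\varrho'(0)=\kappa^{-1/2}$, its derivative tends to $1$ locally uniformly. Hence, uniformly on $\mathcal E'$ and in $y$,

$$
\arctan\big\{x(\sigma_iZ_n(t)-x)\big\}=\arctan U_i(y)+o(1). \tag{4.13}
$$

*Step 2: the field under $\mathbb P_\theta$.* For $f$ as in (4.6), put $M^\circ(f)=M(f)-\sum_i\nu_i\int(e^{\theta_iK}-1)\phi_i$. Apply (4.6) to $(\theta_iK+\phi_i)_i$ and to $(\theta_iK)_i$, and subtract. Uniformly for $\|\phi\|=O(x/\sqrt N)$,

$$
\begin{aligned}
\log\mathrm E_\theta e^{M^\circ(f)}&=\sum_i\nu_i\int e^{\theta_iK}(e^{\phi_i}-1-\phi_i)+O(\eta x^2)\\
&=\frac12\sum_i\nu_i\int\phi_i^2+o(1+N\|\phi\|^2).
\end{aligned}\tag{4.14}
$$

We have $U_i=\mu_i+x\Gamma_i$, where

$$
\mu_i(y)=\nu_i\theta_i\int\{K(z-y)-K(z)\}(e^{\theta_iK(z)}-1)\,dz,\qquad\Gamma_i(y)=\frac{\theta_i}xM^\circ(K_{t_i+by}).
$$

Clearly $\mu_i(o)=0$. Also $\nabla\mu_i(o)=0$, because $(e^{\theta_iK}-1)\nabla K$ is the gradient of a compactly supported function.

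Let $\tau(y)=\kappa^{-1}\int K(z-y)K(z)\,dz$. Then $\mu_i/x^2\to\tau-1$ in $C^2$, and $\nabla^2\tau(o)=-\Sigma$. By the Cauchy–Schwarz inequality and the compact support of $K$, $|\tau(y)|<1$ for $y\ne o$. It follows that

$$
\mu_i(y/x)\le-c|y|^2\quad\text{for }|y|\le(r-1)x,\qquad\mu_i(y/x)\to-\tfrac12y^\top\Sigma y\quad\text{locally uniformly}. \tag{4.15}
$$

Let $\Theta$ be the largest of the $C^2$ norms of the $\Gamma_i$ on $B(o,r-1)$. By (4.14), every fixed exponential moment of $\partial^j\Gamma_i(y)$ is bounded under $\mathbb P_\theta$, uniformly in $y$ and in $|j|\le d+2$. The Sobolev embedding $W^{d+2,1}\subset C^2$ and Jensen's inequality then give

$$
\mathrm E_\theta e^{q\Theta}=O(1)\qquad\text{for each fixed }q. \tag{4.16}
$$

With $v_i=\nabla\Gamma_i(o)$, Taylor's formula yields

$$
U_i(y/x)=u_i+v_i\cdot y+\mu_i(y/x)+O(\Theta|y|^2/x),\qquad|y|\le(r-1)x. \tag{4.17}
$$

*Step 3: a local limit theorem.* Write $u=(u_i)_i$ and $v=(v_i)_i$. Use (4.14) with $\phi_i=(\theta_i/x)(\mathrm ixz_iK-\omega_i\cdot\nabla K)$, and note that $\int K\nabla K=0$. Uniformly for bounded $z\in\mathbb R^k$ and bounded $\omega\in\mathbb C^{kd}$,

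$$
\mathrm E_\theta e^{\mathrm iz\cdot u+\omega\cdot v}=\exp\Big\{-\tfrac12x^2|z|^2(1+o(1))+\tfrac12\sum_i\omega_i^\top\Sigma\omega_i+o(1)\Big\}.
$$

We use a classical smoothing device [5, Chapter 10]. Let $F>0$ be a continuous integrable function on $\mathbb R^k$ with compactly supported Fourier transform. A product of sums of two Fejér kernels without common zeros is an example. Fix $z_0$ and $\omega$, and consider

$$
x^k\,\mathrm E_\theta\big[F(u-u_0)\,e^{\mathrm iz_0\cdot u+\omega\cdot v}\big].
$$

Apply Fourier inversion, substitute $z/x$ for $z$, and use dominated convergence. The quantity is bounded uniformly in $u_0\in\mathbb R^k$. For $u_0=0$ it tends to

$$
(2\pi)^{-k/2}\,e^{\sum_i\omega_i^\top\Sigma\omega_i/2}\int F(u')e^{\mathrm iz_0\cdot u'}\,du' .
$$

Take $\omega$ imaginary, apply Lévy's continuity theorem and divide by $F$. This gives the vague convergence

$$
x^k\,\mathbb P_\theta\big((u,v)\in\cdot\big)\longrightarrow(2\pi)^{-k/2}\,\mathrm{Leb}_k\otimes\mathcal N(0,\Sigma)^{\otimes k}. \tag{4.18}
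$$

Next take $z_0=0$ and $\omega\in\{-3,3\}^{kd}$, and sum over $u_0\in\mathbb Z^k$ with weights $e^{-|u_0|_1/2}$. This gives

$$
x^k\,\mathrm E_\theta\,e^{-|u|_1/2+3|v|_1}\le C. \tag{4.19}
$$

*Step 4: proof of (a).* On $\Pi\cap\mathcal E'$, relation (4.13) gives $\sup_{y\in\mathcal C}U_i(y/x)\ge-C$. By (4.15) and (4.17),

$$
u_i\ge-C-|v_i|_1-C\Theta/x .
$$

The weight $e^{-\sum_iu_i}$ in (4.11) is thus at most $Ce^{C\Theta}$. By (4.16), the event $\{\Theta>\sqrt x\}$ contributes $O(e^{-kx^2/2-\sqrt x})=o(p_n^k)$ to $\mathbb P(\Pi)$.

When $\Theta\le\sqrt x$, the weight is at most $Ce^{-|u|_1+2|v|_1}$, and (4.19) proves (a). The same bound shows that the part where $\Theta\le\sqrt x$ and $|u|_1+|v|_1>\ell$ contributes at most $Ce^{-\ell/2}p_n^k$. These estimates hold for $r=6$ as well.

*Step 5: proof of (b).* Fix $\ell$, and work on $\mathcal E'$ with $\Theta\le\sqrt x$ and $|u|_1+|v|_1\le\ell$. All cells competing with $(t_i,\sigma_i)$ lie in $B(t_i,5b)\subset Q_n$.

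By (4.12), $\sigma_iZ_n(t_i+by)=x(\tau(y)+o(1))$ uniformly for $|y|\le5$. Since $\min\tau>-1$, all competitors of the opposite sign have negative scores.

By (4.15) and (4.17),

$$
U_i(y/x)\le\ell+\ell|y|-c|y|^2\qquad\text{for }|y|\le5x,
$$

and, locally uniformly in $y$,

$$
U_i(y/x)=u_i+v_i\cdot y-\tfrac12y^\top\Sigma y+o(1).
$$

This parabola has its unique maximum at $\Sigma^{-1}v_i$, with value $u_i+\frac12v_i^\top\Sigma^{-1}v_i$. Let

$$
H=\big\{(u,v):\ \Sigma^{-1}v_i\in\mathcal C\ \text{ and }\ u_i+\tfrac12v_i^\top\Sigma^{-1}v_i>w_{\sigma_i}\ \text{ for all }i\big\}.
$$

Fix any neighbourhood of $\partial H$. By (4.13), for large $n$ and $(u,v)$ outside this neighbourhood, $\Pi$ occurs if and only if $(u,v)\in H$.

The set $\partial H$ is null for the limit measure in (4.18). Apply (4.11) and (4.18), shrink the neighbourhood, and then let $\ell\to\infty$ using Step 4. We find that $x^ke^{kx^2/2}\,\mathbb P(\Pi)$ tends to

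$$
\prod_i\int_{\Sigma\mathcal C}\frac{e^{-v_i^\top\Sigma^{-1}v_i/2}}{(2\pi)^{(d+1)/2}\sqrt{\det\Sigma}}\int_{w_{\sigma_i}-v_i^\top\Sigma^{-1}v_i/2}^\infty e^{-u_i}\,du_i\,dv_i=\prod_i\frac{\sqrt{\det\Sigma}}{(2\pi)^{(d+1)/2}}\,e^{-w_{\sigma_i}} .
$$

This proves (b). $\square$

It remains to count the peaks. The cells that are not inner lie within $8b$ of $\partial Q_n$. That neighbourhood is covered by a bounded number of translates of the $b$-neighbourhood of $\partial Q_n$. By Condition Q, there are therefore $o(1/p_n)$ such cells and $(1+o(1))/p_n$ inner cells. By Lemma 3(a) with $k=1$, all peaks are inner with probability tending to one.

Consider the $k$th factorial moment of the number of inner peaks. Tuples with two centres at distance at most $4b$ contribute nothing. Among the others, $O(x^dp_n^{1-k})$ have two centres at distance at most $12b$. By Lemma 3(a) they contribute $O(x^dp_n)=O(1/m_n)$. By Lemma 3(b), the remaining tuples contribute $(e^{-w_+}+e^{-w_-})^k+o(1)$.

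The number of peaks thus converges in law to a Poisson variable with mean $e^{-w_+}+e^{-w_-}$, and (3.5) follows. $\square$

### 4.5 Proof of Corollary 1

(i) The function $c\mapsto cI(y/c-1)$ is a supremum of affine functions, so the sets are intervals. They all contain $\gamma_n^*(t)$ exactly when $\sup_{Q_n}|Z_n|\le x_n+w/x_n$. Apply (3.5) with $w_+=w_-=w$.

(ii) With probability tending to one, $\sup_{Q_n}|Z_n|\le2x_n=o(\sqrt N)$ and $cN\le\nu\le CN$ on $Q_n$. Inverting (3.3) then gives, uniformly on $Q_n$,

$$
W_n(t)=Z_n(t)+\frac{\kappa_3+o(1)}{6\kappa^{3/2}}\,\frac{Z_n(t)^2}{\sqrt{\nu(t)}} .
$$

If $\log^3m_n=o(N)$, the last term is $o(1/x_n)$, and (3.5) transfers to $W_n$.

Conversely, let $\sigma$ be the sign of $\kappa_3$. Since $\sup_{Q_n}\sigma Z_n/x_n\to1$ in probability, we have

$$
x_n\Big(\sup_{Q_n}\sigma W_n-\sup_{Q_n}\sigma Z_n\Big)\ge c\,x_n^3/\sqrt N
$$

with probability tending to one. If the right side does not tend to zero, the two normalized maxima cannot have the same limit law. If it tends to infinity, the coverage probability tends to zero.

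(iii) Suppose that $N\le C\log(1/b)$ along a subsequence, and work along it. Then $N\le CL$, so $\delta_n^2L\to0$ in all three cases. By uniform consistency there are $\epsilon_n\to0$ with $\epsilon_nN\to\infty$ and

$$
\mathbb P\Big(\sup_Q|G_n^*/\gamma_n^*-1|>\epsilon_n\Big)\to0 .
$$

By (3.3), $\sup_QZ_n^2\le C\epsilon_n^2N$ with probability tending to one.

Choose cubes $Q_n$, centred at an interior point of $Q$, with $\log m_n=\epsilon_nN$. Their volume $b^de^{\epsilon_nN}$ tends to zero and $m_n\to\infty$, so Condition Q holds for large $n$. Theorem 3.4 gives $\sup_{Q_n}Z_n^2/(2\epsilon_nN)\to1$ in probability. This contradicts the preceding bound. $\square$
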